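\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Quasilinear PDEs without strict monotonicity]{Existence and optimal control for steady quasilinear PDEs without strict monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the homogeneous Dirichlet problem for $-\dv[A(\nabla y)]+a(\nabla y)+by=f$, where $A$ and $a$ are continuous with linear growth, $A$ is coercive and monotone, and $b$ is large. The theorem of Leray and Lions requires $A$ to be strictly monotone. We remove this hypothesis. If $k$ is the largest dimension of a convex set on which the monotonicity inequality is an equality, a weak solution exists for every bounded $f\in W^{1,q}$ with $q>k$, and for every bounded $f$ that is continuous almost everywhere. The exponent is sharp: for each $k\ge1$ there is an equation with bounded $f$ and no weak solution, and $f$ can be taken in $W^{1,k}$ when $k\ge2$. When $A$ is a gradient, we prove that all tracking problems over compact convex sets of controls in $L^2$ have optimal solutions if and only if $a$ is monotone along every segment on which $A$ is constant. This condition also gives solvability for every $f\in L^2$. For weakly compact convex sets, the exact condition is that $a$ be affine along those segments.
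\end{abstract}
\maketitle

\section{Introduction}
This paper is about the existence of states, and of optimal controls, for the equation
\begin{equation}\label{state}
-\dv[A(\nabla y)]+a(\nabla y)+by=f\hbox{ in }\Omega,\quad y\in H^1_0(\Omega),
\end{equation}
where $\Omega\subset\R^N$ is a bounded Lipschitz domain and the control is the right-hand side. Solutions are always understood in the weak sense. Throughout, the maps
$$
A:\R^N\to\R^N,\quad a:\R^N\to\R
$$
are continuous, $A$ is monotone,
\begin{equation}\label{mon}
Q(\xi,\eta):=(A(\xi)-A(\eta))\cdot(\xi-\eta)\ge0,
\end{equation}
and there are constants $c,C>0$ with
\begin{equation}\label{growth}
|A(\xi)|+|a(\xi)|\le C(1+|\xi|),\quad A(\xi)\cdot\xi\ge c|\xi|^2-C,\quad b>\frac{C^2}{2c}.
\end{equation}
Our model cost, for a control $f=u$ and a corresponding state $y$, is
\begin{equation}\label{cost}
E_q(y,u)=\int_\Omega F(y)\,dx+\frac Mq\int_\Omega|\nabla u|^q\,dx,\quad \alpha\le u\le\beta,
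\end{equation}
with $F\ge0$ continuous, $M>0$, $1<q<\infty$, and constants $\alpha\le\beta$.

Pedregal \cite{P} considers control problems of this type with $q=2$. He obtains optimal solutions by convexity and monotonicity when $a\equiv0$. For a non-linear $a$ he singles out the obstacle, namely that the weak limit of $a(\nabla y_j)$ along a sequence of states need not be $a(\nabla y)$. He expects non-existence, and turns to measure-valued solutions. Our aim is to find out when this obstacle is real.

It is not real if $A$ is strictly monotone, and in particular for the Laplacian used in \cite[Section 4]{P}. In that case the gradients converge strongly, by the classical argument of Leray and Lions \cite{LL}. Without strictness the gradients may oscillate, and even the solvability of \eqref{state} is in question. Equations of this kind arise, for instance, in congested transport \cite{BCS}, where $A$ vanishes on a ball. The following notion measures the failure of strictness.

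\begin{definition}
A convex set $S\subset\R^N$ is a flat of $A$ if $Q(\xi,\eta)=0$ for all $\xi,\eta\in S$. We write $k(A)$ for the largest dimension of a flat.
\end{definition}

Thus $k(A)=0$ means strict monotonicity. We examine three situations.
\begin{enumerate}
\item \emph{Variational principal part.} Let $A=\nabla W$. The set of pairs $(y,f)$ solving \eqref{state} is closed in $L^2\times L^2$ if and only if $a$ is monotone along every flat segment. This is also the exact condition for all tracking problems over compact convex sets of controls to be solvable. It implies that \eqref{state} has a solution for every $f\in L^2(\Omega)$, and that \eqref{cost} attains its minimum (Theorem \ref{strong}). For weakly convergent controls, ``monotone'' has to be replaced by ``affine'' (Theorem \ref{weak}).
\item \emph{Monotone principal part.} Assume nothing beyond \eqref{mon}--\eqref{growth}. Every vanishing viscosity limit solves \eqref{state} if $f$ is bounded and either belongs to $W^{1,q}(\Omega)$ with $q>k(A)$, or is continuous almost everywhere (Theorem \ref{main}). For continuous $f$ the limit is unique (Theorem \ref{unique}). This yields optimal controls within the class of such limits (Corollary \ref{control}).
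\item \emph{No solution.} For each $1\le k\le N$ there are Lipschitz maps $A=\nabla W$ and $a$, with $k(A)=k$, and a bounded $f$ for which \eqref{state} has no solution. If $k\ge2$, this $f$ belongs to $W^{1,k}(\Omega)$ (Theorem \ref{none}).
\end{enumerate}
The last two items together are our main result. \emph{Given $0\le k\le N$ and $1<q<\infty$, all equations \eqref{state} satisfying \eqref{mon}--\eqref{growth} with $k(A)\le k$ are solvable for all bounded $f\in W^{1,q}(\Omega)$ if and only if $q>k$.} For bounded controls in $H^1(\Omega)$, one-dimensional flats are therefore harmless for solvability, while two-dimensional ones are not.

The existence theorems for \eqref{state} that we know of, within the theory of monotone operators, ask either for strict monotonicity or for a lower-order term that is affine in the gradient. See \cite{LL}, \cite[Section 2.4]{R}, the discussion of the Leray--Lions condition in \cite{GM}, and the Young measure approach of \cite{AH}. The sufficiency half of Theorem \ref{weak} is a mild variant of those results. For the control of quasilinear equations under ellipticity assumptions, see \cite{CF}. At the other extreme, where $A$ is constant on an open set, \eqref{state} becomes a Hamilton--Jacobi equation. There one has the theory of Crandall and Lions \cite{CL} for continuous data, while measurable data are known to be delicate \cite{CS}. The condition $q>k(A)$ interpolates between the two theories.

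Several of our tools are borrowed. Sup-convolutions come from the theory of viscosity solutions \cite{J}. They were used to pass from viscosity solutions to weak ones in \cite{I} for linear equations, and in \cite{JJ}, \cite{MO} for the $p$-Laplacian. Here we take them only along a generic plane of dimension $k(A)$, and let monotonicity, as in \cite{BM}, control the remaining directions. The proof of almost everywhere differentiability follows \cite{B}, and barriers built from the conjugate of $W$ go back to \cite{Ce}. Our use of the energy--momentum tensor is a stationary counterpart of testing a doubly non-linear evolution equation with the time derivative \cite{CV}.

We do not compute the relaxed problem when the conditions in (1) fail, and we do not know whether Theorem \ref{strong} extends to non-variational $A$.

\section{Measure-valued solutions and flats}
We write $\cA y=-\dv[A(\nabla y)]$, and consider, for $0\le\eps\le1$,
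\begin{equation}\label{visc}
L_\eps y:=\cA y-\eps\Delta y+a(\nabla y)+by=f\hbox{ in }\Omega,\quad y\in H^1_0(\Omega).
\end{equation}
The following facts are classical.

\begin{theorem}\label{classical}
\begin{enumerate}
\item If $\eps>0$ and $f\in L^2(\Omega)$, then \eqref{visc} has a solution.
\item Every solution satisfies $\|y\|_{H^1}\le K(1+\|f\|_{L^2})$, with $K$ independent of $\eps$ and $f$.
\item If $f$ is bounded, there are $K$ and $\gamma>0$, depending only on $c,C,b,\Omega$ and a bound for $\|f\|_\infty$, such that every solution satisfies $\|y\|_{C^{0,\gamma}(\overline\Omega)}\le K$ and
\begin{equation}\label{local}
\sup_{B_r}|y-t|\le K\Big(r^{-N}\int_{B_{2r}}|y-t|^2\,dx\Big)^{1/2}+Kr
\end{equation}
for all $t\in\R$ and all concentric balls $B_r\subset B_{2r}\subset\Omega$.
\end{enumerate}
\end{theorem}

Part (2) follows by testing with $y$, and (1) is the theorem of \cite{LL}. For (3), testing with $(y-t)^+$, where $bt\ge C+\|f\|_\infty$, gives
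$$
\frac c2\int_{\{y>t\}}|\nabla y|^2\,dx\le C|\{y>t\}|,
$$
and similarly for $-y$. This bounds $\|y\|_\infty$. The two estimates are then the De Giorgi--Moser estimates of \cite[Chapter 4]{LU} and \cite{S}, which use only growth and coercivity.

Next we describe the oscillations that monotonicity allows. By \eqref{growth}, there is a constant $C_1$ with
\begin{equation}\label{dom}
|\lambda|^2\le C_1\big(1+|\xi|^2+Q(\lambda,\xi)\big).
\end{equation}
Let $\cM_\xi$ be the convex set of probability measures with barycenter $\xi$ that are supported in the compact set $\{\lambda:Q(\lambda,\xi)=0\}$. Put
$$
V(\xi)=\{v\in\R^N: Q(\xi+tv,\xi-tv)=0\hbox{ for some }t>0\}.
$$

\begin{lemma}\label{flat}
The set $V(\xi)$ is a subspace of dimension at most $k(A)$. If $\nu\in\cM_\xi$, the convex hull of $\supp\nu$ is a flat contained in $\xi+V(\xi)$, and $\int A\,d\nu=A(\xi)$.
\end{lemma}
\begin{proof}
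For a compactly supported probability measure $\mu$ with barycenter $\overline\mu$, and any $\eta\in\R^N$, expanding the products gives
\begin{equation}\label{identity}
\int Q(\lambda,\eta)\,d\mu(\lambda)=\frac12\iint Q\,d\mu\,d\mu+\Big(\int A\,d\mu-A(\eta)\Big)\cdot(\overline\mu-\eta).
\end{equation}
With $\mu=\nu$ and $\eta=\xi$, we see that $Q$ vanishes on $\supp\nu\times\supp\nu$. Now let $\mu$ be any probability measure on $\supp\nu$. The double integral is zero, so the last term in \eqref{identity} is non-negative. Taking $\eta=\overline\mu-tv$ and $t\downarrow0$, for arbitrary $v$, we obtain $\int A\,d\mu=A(\overline\mu)$. Then \eqref{identity} reads
$$
Q(\overline\mu,\eta)=\int Q(\lambda,\eta)\,d\mu(\lambda).
$$
Applied in each variable, this shows that the convex hull of $\supp\nu$ is a flat.

Let $V_\nu$ be the span of $\supp\nu-\xi$, so that $\dim V_\nu\le k(A)$. A barycenter lies in the relative interior of the convex hull of the support, and therefore $V_\nu\subset V(\xi)$. Conversely, by \eqref{identity}, each $v\in V(\xi)$ belongs to $V_\nu$ for some $\nu=\frac12(\delta_{\xi+tv}+\delta_{\xi-tv})\in\cM_\xi$. Since $V_{(\nu+\nu')/2}=V_\nu+V_{\nu'}$, a space $V_\nu$ of maximal dimension equals $V(\xi)$.
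\end{proof}

We use the basic theorem on Young measures \cite[Chapter 6]{Pbook} in the following form. If $\{|\nabla z_j|^2\}$ is equi-integrable, a subsequence of $\{\nabla z_j\}$ generates a family $\{\nu_x\}$ such that
$$
\psi(x,\nabla z_j)\rightharpoonup\int\psi(x,\lambda)\,d\nu_x(\lambda)\hbox{ in }L^1
$$
for every Carath\'eodory integrand $\psi$ whose modulus is bounded by an integrable function plus a multiple of $|\lambda|^2$. If almost every $\nu_x$ is a Dirac mass, the gradients converge strongly in $L^2$. Together with \eqref{dom}, and the choice $\psi=Q(\lambda,\nabla y(x))$, this gives the next statement.

\begin{lemma}\label{ym}
Let $\omega\subset\Omega$ be open. If $z_j\rightharpoonup y$ in $H^1(\omega)$ and $Q(\nabla z_j,\nabla y)\to0$ in $L^1(\omega)$, then $\{|\nabla z_j|^2\}$ is equi-integrable, and a subsequence of $\{\nabla z_j\}$ generates a Young measure with $\nu_x\in\cM_{\nabla y(x)}$ for a.e. $x\in\omega$.
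\end{lemma}

Limits of states are therefore measure-valued solutions, in the spirit of \cite{P}, of a very restricted type.

\begin{proposition}\label{limit}
Let $y_j\in H^1_0(\Omega)$ solve $L_{\eps_j}y_j=f_j$, where $0\le\eps_j\to0$ and $f_j\rightharpoonup f$ in $L^2(\Omega)$. Along a subsequence, $y_j\rightharpoonup y$ in $H^1_0(\Omega)$, the conclusions of Lemma \ref{ym} hold for $\{y_j\}$ in $\Omega$, and
\begin{equation}\label{mv}
\cA y+\overline a+by=f,\quad \overline a(x)=\int a\,d\nu_x.
\end{equation}
\end{proposition}
\begin{proof}
The sequence is bounded in $H^1_0(\Omega)$, so we may assume that it converges to some $y$, weakly there and strongly in $L^2(\Omega)$. Testing with $y_j-y$ gives $\int_\Omega Q(\nabla y_j,\nabla y)\,dx\to0$. By Lemmas \ref{ym} and \ref{flat}, $A(\nabla y_j)\rightharpoonup A(\nabla y)$ and $a(\nabla y_j)\rightharpoonup\overline a$.
\end{proof}

\section{Equations with a variational principal part}
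In this section $A=\nabla W$, with $W$ convex and of class $C^1$. By \eqref{mon}--\eqref{growth}, $W$ has quadratic growth from above and from below. If $Q(\xi,\eta)=0$, then $W(\eta)=W(\xi)+A(\xi)\cdot(\eta-\xi)$. Hence $\eta$ minimizes $\lambda\mapsto W(\lambda)-A(\xi)\cdot\lambda$, and $A(\eta)=A(\xi)$. The maximal flats are thus the level sets of $A$, and $W$ is affine on each of them.

The issue is whether $\overline a=a(\nabla y)$ in \eqref{mv}. When the controls converge strongly, the Young measure obeys an additional constraint.

\begin{proposition}\label{cov}
In the situation of Proposition \ref{limit}, suppose that $A=\nabla W$ and that $f_j\to f$ strongly in $L^2(\Omega)$. Then
\begin{equation}\label{covariance}
\int\big(a(\lambda)-\overline a(x)\big)\,\lambda\,d\nu_x(\lambda)=0\quad\hbox{for a.e. }x\in\Omega.
\end{equation}
\end{proposition}
\begin{proof}
Let $T(\xi)=\xi\otimes A(\xi)-W(\xi)I$. If $z\in H^1_0(\Omega)$ and $\cA z=g\in L^2(\Omega)$, then
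\begin{equation}\label{noether}
\int_\Omega T(\nabla z):D\phi\,dx=\int_\Omega g\,\nabla z\cdot\phi\,dx,\quad\phi\in C_c^\infty(\Omega;\R^N).
\end{equation}
Indeed, by convexity $z$ minimizes $\int_\Omega[W(\nabla v)-gv]\,dx$ in $H^1_0(\Omega)$. Take $v_t(x)=z(x+t\phi(x))$ and differentiate at $t=0$. For the first term, change variables and use dominated convergence. For the second, use that $(v_t-z)/t\to\nabla z\cdot\phi$ in $L^2(\Omega)$.

Apply \eqref{noether} to $y_j$, with the integrand $W(\xi)+\eps_j|\xi|^2/2$ and with $g_j=f_j-by_j-a(\nabla y_j)$. The terms containing $\eps_j$ tend to zero. The map $T$ is affine on each flat, so $T(\nabla y_j)\rightharpoonup T(\nabla y)$ in $L^1$. Since $f_j-by_j$ converges strongly, we find
$$
\int_\Omega T(\nabla y):D\phi\,dx=\int_\Omega\Big[(f-by)\nabla y-\int a(\lambda)\lambda\,d\nu_x(\lambda)\Big]\cdot\phi\,dx.
$$
By \eqref{mv}, identity \eqref{noether} also holds for $z=y$ with $g=f-by-\overline a$. Subtracting the two gives \eqref{covariance}.
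\end{proof}

Besides \eqref{cost}, we consider the tracking problem
\begin{equation}\label{track}
\hbox{Minimize }\int_\Omega|y-y_d|^2\,dx\quad\hbox{over the pairs $(y,f)$ solving \eqref{state} with }f\in U.
\end{equation}

\begin{theorem}\label{strong}
Assume \eqref{mon}--\eqref{growth} and $A=\nabla W$. The following are equivalent.
\begin{enumerate}
\item The restriction of $a$ to each flat segment is monotone.
\item The set of pairs $(y,f)$ solving \eqref{state} is closed in $L^2(\Omega)\times L^2(\Omega)$.
\item Problem \eqref{track} has an optimal pair for every $y_d\in L^2(\Omega)$ and every non-empty, compact, convex $U\subset L^2(\Omega)$.
\end{enumerate}
If they hold, \eqref{state} has a solution for every $f\in L^2(\Omega)$, and \eqref{cost} attains its minimum over all admissible controls and their states.
\end{theorem}

\begin{theorem}\label{weak}
Under the same assumptions, the following are equivalent.
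\begin{enumerate}
\item The restriction of $a$ to each flat segment is affine.
\item The set of pairs solving \eqref{state} is sequentially weakly closed in $L^2(\Omega)\times L^2(\Omega)$.
\item Problem \eqref{track} has an optimal pair for every $y_d\in L^2(\Omega)$ and every non-empty, weakly compact, convex $U\subset L^2(\Omega)$.
\end{enumerate}
If they hold, $\int_\Omega[F(y)+\frac M2f^2]\,dx$ attains its minimum over all pairs solving \eqref{state}.
\end{theorem}

To prove necessity we must insert oscillations in a state while keeping $\cA y$ under control in $L^2$. An ordinary cut-off does not do this, because $A$ is only continuous. We use an exact penalization instead.

Fix a maximal flat $S=\{A=\sigma\}=\partial W^*(\sigma)$, where $W^*$ is the convex conjugate of $W$. Let $h_S(x)=\max_{\xi\in S}\xi\cdot x$, and for $t,r>0$ put
$$
\Psi_t(x)=\frac{W^*(\sigma+tx)-W^*(\sigma)}t,\quad \mu(t,r)=\min_{|x|=r}\big(\Psi_t(x)-h_S(x)\big).
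$$
The function $W^*$ is finite, superlinear and strictly convex, and $\Psi_t\downarrow h_S$ as $t\downarrow0$. Hence $\mu(t,r)>0$, and $\mu(t,r)\to\infty$ as $t\to\infty$. Moreover $A(\nabla\Psi_t(x))=\sigma+tx$ a.e., so that $\cA\Psi_t=-Nt$.

\begin{lemma}\label{core}
Let $D$ be a bounded domain, $v\in L^\infty(D)$, and let $w\in H^1(D)$ minimize
\begin{equation}\label{pen}
\int_D\big[W(\nabla w)+(Nt+1)|w-v|\big]\,dx
\end{equation}
for its own boundary values. Then $|\cA w|\le Nt+1$ and $w$ is continuous. If, on a closed ball $\overline B_r(x_0)\subset D$, the function $v$ is Lipschitz with $\nabla v\in S$ a.e., and $|w-v|\le\mu(t,r)$, then $w(x_0)=v(x_0)$.
\end{lemma}
\begin{proof}
The optimality condition is $\cA w=-(Nt+1)s$, where $|s|\le1$ and $s=\operatorname{sign}(w-v)$ on $\{w\ne v\}$. Continuity follows from the interior De Giorgi--Moser theory \cite{S}.

Let $\psi(x)=v(x_0)+\Psi_t(x-x_0)$. Since $v(x)\le v(x_0)+h_S(x-x_0)$ in the ball, we have $\psi\ge v$ there, and $\psi\ge w$ on its boundary. On $\{w>\psi\}$ we have $\cA w-\cA\psi=-1$. Thus
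$$
0\le\int_{B_r(x_0)\cap\{w>\psi\}}Q(\nabla w,\nabla\psi)\,dx=-\int_{B_r(x_0)}(w-\psi)^+\,dx,
$$
and $w(x_0)\le\psi(x_0)=v(x_0)$. The barrier $v(x_0)-\Psi_t(x_0-x)$ gives the opposite inequality.
\end{proof}

\begin{lemma}\label{osc}
Let $\xi_0\ne\xi_1$ belong to $S$, let $0<\theta<1$, and put
$$
\xi=(1-\theta)\xi_0+\theta\xi_1,\quad d=(1-\theta)a(\xi_0)+\theta a(\xi_1)-a(\xi).
$$
There are a ball $B\subset\Omega$ and pairs $(y,f_*)$, $(y_j,f_j)$ solving \eqref{state}, such that $y_j\to y$ and $f_j\rightharpoonup f_*+d\,1_B$ in $L^2(\Omega)$. If $a(\xi_0)=a(\xi_1)$, the convergence of $\{f_j\}$ is strong.
\end{lemma}
\begin{proof}
Let $\ell(x)=\xi\cdot x$ and $m=\sup_\Omega|\ell|$. Let $y$ minimize \eqref{pen} in $H^1_0(\Omega)$ with $v=\ell$. Testing the optimality condition with $(\pm y-m)^+$ gives $|y|\le m$. Fix a small $r$, and choose $t$ with $\mu(t,r)\ge2m$. By Lemma \ref{core}, $y=\ell$ on some ball $B''\subset\Omega$. Moreover
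$$
f_*:=\cA y+a(\nabla y)+by\in L^2(\Omega).
$$

Take concentric balls $B\Subset B'\Subset B''$. Let $\chi$ be a $1$-periodic Lipschitz function with $\chi'=1-\theta$ on $(0,\theta)$ and $\chi'=-\theta$ on $(\theta,1)$. Put
$$
v_j(x)=\ell(x)+\frac1j\chi\big(j(\xi_1-\xi_0)\cdot x\big)1_B(x),\quad s_j=\|v_j-\ell\|_\infty\to0.
$$
In $B$ the gradient of $v_j$ takes the values $\xi_0$ and $\xi_1$. Let $w_j$ minimize \eqref{pen} in $\ell+H^1_0(B'')$, with $v=v_j$ and $t=1$. Testing with $(\pm(w_j-\ell)-s_j)^+$ gives $|w_j-\ell|\le s_j$. Testing with $w_j-\ell$ then gives $\int_{B''}Q(\nabla w_j,\xi)\,dx\to0$, so $\{|\nabla w_j|^2\}$ is equi-integrable by \eqref{dom}.

By Lemma \ref{core}, for each $r>0$ and all large $j$ we have $w_j=v_j$ at the points of $B''$ whose distance to $\partial B\cup\partial B''$ exceeds $r$. We may therefore set $y_j=w_j$ in $B'$ and $y_j=y$ elsewhere. Outside the $r$-neighborhood of $\partial B$ we have $A(\nabla y_j)=A(\nabla y)$, and in all of $B'$ we have $|\cA y_j|\le N+1$. Since $r$ is arbitrary, $f_j:=L_0y_j$ satisfies
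$$
f_j-f_*-\big(a(\nabla v_j)-a(\xi)\big)1_B\to0\hbox{ in }L^2(\Omega).
$$
Finally, $a(\nabla v_j)-a(\xi)$ converges weakly to $d$ in $B$, and equals $d$ there if $a(\xi_0)=a(\xi_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
Assume (1), and consider a sequence as in Proposition \ref{cov}. Fix a point $x$ at which \eqref{covariance} holds and $\nu_x\in\cM_{\nabla y(x)}$. Let $S$ be the maximal flat containing $\nabla y(x)$. By (1), the three sets
$$
S\cap\{a>\overline a(x)\},\quad S\cap\{a<\overline a(x)\},\quad S\cap\{a=\overline a(x)\}
$$
are convex. The measures $(a-\overline a(x))^+\nu_x$ and $(a-\overline a(x))^-\nu_x$ have equal mass and, by \eqref{covariance}, equal first moments. If the mass were positive, their common barycenter would belong to both of the first two sets, which are disjoint. So $\nu_x$ is concentrated on the third set, and its barycenter $\nabla y(x)$ belongs to it. Thus $\overline a=a(\nabla y)$, and $y$ solves \eqref{state}.

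With $\eps_j=0$, this is (2). With $\eps_j>0$ and $f_j=f$, it gives a solution for every $f\in L^2(\Omega)$. Statement (3) and the assertion about \eqref{cost} follow by the direct method. Indeed, the controls of a minimizing sequence are precompact in $L^2(\Omega)$, the states are bounded in $H^1_0(\Omega)$, and the costs are lower semicontinuous.

If (1) fails, there are $\xi_0,\xi_1$ in a flat, and $\xi$ between them, with $a(\xi_0)=a(\xi_1)\ne a(\xi)$. Lemma \ref{osc} applies with $d\ne0$. The only right-hand side for which $y$ is a solution is $f_*$, so (2) fails. Let $U$ be the closed convex hull of $\{f_j:j\ge j_0\}$. It is compact. If $j_0$ is large, it does not contain $f_*$, because $\int_B(f_j-f_*)\,dx\to d|B|$. For $y_d=y$, the infimum in \eqref{track} is zero and is not attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
Under (1), $a$ is affine on every flat, so $\overline a=a(\nabla y)$ already in Proposition \ref{limit}. The other assertions follow as before, now using weak compactness of the controls. If (1) fails, Lemma \ref{osc} applies with $d\ne0$, and the set $U$ just constructed is weakly compact.
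\end{proof}

\section{Equations with a monotone principal part}
We now assume only \eqref{mon}--\eqref{growth}. As we have just seen, a limit of solutions need not be a solution. Limits of solutions of \eqref{visc} with $\eps>0$ behave better.

\begin{theorem}\label{main}
Let $y_j\in H^1_0(\Omega)$ solve $L_{\eps_j}y_j=f_j$, where $0<\eps_j\to0$ and $\{f_j\}$ is bounded in $L^\infty(\Omega)$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\{f_j\}$ is bounded in $W^{1,q}(\Omega)$, with $1<q<\infty$ and $q>k(A)$, and $f_j\to f$ in $L^1(\Omega)$.
\item[(b)] $f_j\to f$ uniformly, and $f$ is continuous at almost every point.
\end{enumerate}
Then $\{y_j\}$ is precompact in $C(\overline\Omega)$, and each of its limit points solves \eqref{state}. In particular, \eqref{state} has a solution for every bounded $f$ that belongs to $W^{1,q}(\Omega)$ for such a $q$, or is continuous almost everywhere.
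\end{theorem}

We will not show that $\{\nabla y_j\}$ converges strongly. We will replace $y_j$ by nearby subsolutions whose gradients do converge, and then do the same with supersolutions. By a subsolution in an open set $\omega$ we mean a bounded, continuous $z\in H^1_{loc}(\omega)$ with $L_\eps z\le g$ in the sense of distributions, where $g\in L^\infty(\omega)$.

\begin{lemma}\label{sub}
Let $z_j$ be subsolutions, $L_{\eps_j}z_j\le g_j$ in $\omega$, with $0\le\eps_j\le1$ and $\{g_j\}$ bounded in $L^\infty(\omega)$. If $z_j\to z$ uniformly, then $z_j\rightharpoonup z$ in $H^1_{loc}(\omega)$ and
$$
Q(\nabla z_j,\nabla z)+\eps_j|\nabla z_j-\nabla z|^2\to0\hbox{ in }L^1_{loc}(\omega).
$$
\end{lemma}
\begin{proof}
Let $0\le\zeta\in C_c^\infty(\omega)$. The test function $\zeta^2(z_j+\|z_j\|_\infty)$, together with \eqref{growth} and Young's inequality, bounds $\int\zeta^2|\nabla z_j|^2\,dx$. The non-negative test function $\zeta(z_j-z+\|z_j-z\|_\infty)$ then gives
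$$
\limsup_j\int_\omega\zeta\,\big(A(\nabla z_j)+\eps_j\nabla z_j\big)\cdot\nabla(z_j-z)\,dx\le0.
$$
The same integral with $A(\nabla z)+\eps_j\nabla z$ as first factor tends to zero. It remains to subtract.
\end{proof}

Let $\Pi\subset\R^N$ be a subspace, and $P$ the orthogonal projection onto it. For $y\in C(\overline\Omega)$ with $|y|\le K$, and $\delta>0$, put $\rho=3\sqrt{K\delta}$ and
\begin{equation}\label{supconv}
y^\delta(x)=\max_{h\in\Pi,\ |h|\le\rho}\Big[y(x+h)-\frac{|h|^2}{2\delta}\Big],\quad x\in\Omega_\rho,
\end{equation}
where $\Omega_\rho=\{x\in\Omega:\dist(x,\partial\Omega)>\rho\}$. Every maximizer satisfies $|h|^2\le4K\delta$, so that $|h|<\rho$. For bounded $f$, let
$$
f^{[\delta]}(x)=\sup_i f(x+h_i),
$$
where $\{h_i\}$ is a fixed dense sequence in $\{h\in\Pi:|h|\le\rho\}$ with $h_1=0$.

\begin{lemma}\label{conv}
If $\eps>0$, $f$ is bounded, and $y$ solves \eqref{visc}, then $y^\delta$ is a subsolution:
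$$
L_\eps y^\delta\le f^{[\delta]}\hbox{ in }\Omega_\rho.
$$
For a.e. $x\in\Omega_\rho$, every maximizer $h$ in \eqref{supconv} satisfies $P\nabla y^\delta(x)=h/\delta$.
\end{lemma}
\begin{proof}
Since $b>0$, each function $v_i=y(\cdot+h_i)-|h_i|^2/(2\delta)$ satisfies $L_\eps v_i\le f^{[\delta]}$.

The maximum of two subsolutions $v,w$ with the same right-hand side is again one. To see this, let $\theta=\min\{1,(v-w)^+/s\}$, test the two inequalities with $\zeta\theta$ and $\zeta(1-\theta)$ respectively, and add. The term containing $\nabla\theta$ is non-negative by monotonicity. Discard it and let $s\downarrow0$.

The subsolutions $\max_{i\le n}v_i$ converge uniformly to $y^\delta$. Because $\eps>0$, Lemma \ref{sub} shows that their gradients converge strongly in $L^2_{loc}$. Hence the inequality passes to the limit.

If $h$ is a maximizer at $x$, then for all small $e\in\Pi$
$$
y^\delta(x+e)\ge y(x+h)-\frac{|h-e|^2}{2\delta}=y^\delta(x)+\frac{h\cdot e}\delta-\frac{|e|^2}{2\delta}.
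$$
The continuous Sobolev function $y^\delta$ has, at almost every point, classical partial derivatives along a fixed basis of $\Pi$, and they agree with the weak ones. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Precompactness comes from Theorem \ref{classical}. Suppose that $y_j\to y$ uniformly. Then $y\in H^1_0(\Omega)$, and $|y_j|\le K$. We pass to subsequences freely.

\emph{Step 1: differentiability.} Estimate \eqref{local} passes to the uniform limit. With Poincar\'e's inequality, it yields
$$
\operatorname*{osc}_{B_r(x)}y\le K'r\Big(1+r^{-N}\int_{B_{2r}(x)}|\nabla y|^2\Big)^{1/2}.
$$
The right-hand side is $O(r)$ for a.e. $x$. By Stepanov's theorem, $y$ is differentiable almost everywhere, and its differential is given by the weak gradient.

\emph{Step 2: choice of the plane.} Let $k=k(A)$. For each $\xi$, Lemma \ref{flat} implies that almost every $k$-dimensional subspace $\Pi$ satisfies $V(\xi)\cap\Pi^\perp=\{0\}$. The set of pairs $(\xi,\Pi)$ for which this fails is Borel, since it is the projection of the $\sigma$-compact set
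$$
\{(\xi,\Pi,v):0\ne v\in\Pi^\perp,\ Q(\xi+v,\xi-v)=0\}.
$$
By Fubini's theorem, we can fix $\Pi$ of dimension $k$ such that
\begin{equation}\label{generic}
V(\nabla y(x))\cap\Pi^\perp=\{0\}\quad\hbox{for a.e. }x\in\Omega.
\end{equation}

\emph{Step 3: the subsolutions.} Choose $\delta_j\to0$ so slowly that $\|y_j-y\|_\infty=o(\delta_j)$, and let $\rho_j=3\sqrt{K\delta_j}$. Fix $\omega\Subset\Omega$. For large $j$, the functions
$$
z_j=y_j^{\delta_j},\quad g_j=f_j^{[\delta_j]}
$$
are defined in a fixed neighborhood of $\overline\omega$. There $z_j\to y$ uniformly, and $L_{\eps_j}z_j\le g_j$ by Lemma \ref{conv}.

We claim that $g_j\to f$ in $L^1(\omega)$. In case (b), there is bounded convergence at every continuity point of $f$. In case (a), if $k=0$ then $g_j=f_j$. If $k\ge1$, we use that $q>k$. Morrey's inequality on almost every translate of $\Pi$ gives, for a.e. $x\in\omega$,
$$
0\le g_j(x)-f_j(x)\le K'\rho_j\Big(\rho_j^{-k}\int_{\Pi\cap B_{2\rho_j}}|\nabla f_j(x+h)|^q\,dh\Big)^{1/q}.
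$$
Integrating in $x$, we obtain $\|g_j-f_j\|_{L^q(\omega)}\le K''\rho_j\|\nabla f_j\|_{L^q(\Omega)}\to0$.

\emph{Step 4: convergence along the plane.} Let $y$ be differentiable at $x\in\omega$, and put $p=P\nabla y(x)$. Let $h$ be a maximizer in the definition of $z_j(x)$. For large $j$, the vector $\delta_jp$ is a competitor. Since $\|y_j-y\|_\infty=o(\delta_j)$ and $|h|\le\rho_j\to0$, we get
$$
p\cdot h-\frac{|h|^2}{2\delta_j}\ge\frac{\delta_j}2|p|^2-o(\delta_j+|h|).
$$
That is, $|h/\delta_j-p|^2\le o(1+|h|/\delta_j)$, which forces $h/\delta_j\to p$. By Lemma \ref{conv},
\begin{equation}\label{along}
P\nabla z_j\to P\nabla y\quad\hbox{a.e. in }\omega.
\end{equation}

\emph{Step 5: convergence in the remaining directions.} By Lemmas \ref{sub} and \ref{ym}, $\{\nabla z_j\}$ generates in $\omega$ a Young measure with $\nu_x\in\cM_{\nabla y(x)}$. Its support lies in $\nabla y(x)+V(\nabla y(x))$ by Lemma \ref{flat}, and in $\nabla y(x)+\Pi^\perp$ by \eqref{along}. In view of \eqref{generic}, $\nu_x$ is a Dirac mass. Hence $\nabla z_j\to\nabla y$ in $L^2(\omega)$. We can now pass to the limit in $L_{\eps_j}z_j\le g_j$, and find $L_0y\le f$ in $\omega$.

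The functions $-y_j$ solve equations of the same type, with data $-A(-\xi)$, $-a(-\xi)$ and $-f_j$, and with the same $k$. This gives $L_0y\ge f$. As $\omega$ is arbitrary, $y$ solves \eqref{state}. The last assertion of the theorem follows from Theorem \ref{classical}(1), with $f_j=f$.
\end{proof}

Equation \eqref{state} may have many solutions, as the example at the end of the paper shows. For continuous data, vanishing viscosity selects exactly one.

\begin{theorem}\label{unique}
For each $f\in C(\overline\Omega)$ there is a solution $y_f$ of \eqref{state} with the following property: if $y_j\in H^1_0(\Omega)$, $L_{\eps_j}y_j=f_j$, $0<\eps_j\to0$, and $f_j\to f$ uniformly, then $y_j\to y_f$ uniformly. Moreover,
\begin{equation}\label{contraction}
b\,\|(y_f-y_g)^+\|_\infty\le\|(f-g)^+\|_\infty,\quad f,g\in C(\overline\Omega).
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{main}, it suffices to prove \eqref{contraction} for any two such limits $y$ and $\tilde y$, corresponding to $f$ and $g$. We may assume that $m=\max(y-\tilde y)>0$. Let $\varpi$ be a modulus of continuity for $f$ and $g$.

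Take $\Pi=\R^N$ and a fixed small $\delta$. The functions $y_j^\delta+|x|^2/(2\delta)$ are locally convex and converge uniformly. So their gradients converge almost everywhere, and boundedly. By Lemma \ref{conv}, $z=y^\delta$ satisfies $L_0z\le f+\varpi(\rho)$ in $\Omega_\rho$. In the same way, $\tilde z=-(-\tilde y)^\delta$ satisfies $L_0\tilde z\ge g-\varpi(\rho)$.

Since $y$ and $\tilde y$ vanish on $\partial\Omega$, for small $\delta$ the function $z-\tilde z$ attains its maximum $m_\delta\ge m$ on a compact set $\Gamma\subset\Omega_\rho$. Both $z$ and $-\tilde z$ are semiconvex. At a point of $\Gamma$, any subgradient of $z$ and any subgradient of $-\tilde z$ add up to zero. By upper semicontinuity of the subdifferentials and continuity of $a$,
$$
e(s):=\operatorname*{ess\,sup}_{\{z-\tilde z>m_\delta-s\}}|a(\nabla z)-a(\nabla\tilde z)|\to0\quad\hbox{as }s\downarrow0.
$$
Test the difference of the two inequalities with $(z-\tilde z-m_\delta+s)^+$, and discard the term with $Q$. The result is
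$$
b(m_\delta-s)\le\|(f-g)^+\|_\infty+2\varpi(\rho)+e(s).
$$
Let $s\downarrow0$, and then $\delta\downarrow0$.
\end{proof}

We return to the control problem. For $R>0$, let
$$
U_R=\{u\in W^{1,q}(\Omega):\alpha\le u\le\beta,\ \|\nabla u\|_{L^q}\le R\}.
$$
Call $(y,u)$ a viscous pair if it is the limit in $C(\overline\Omega)\times L^q(\Omega)$ of pairs $(y_j,u_j)\in H^1_0(\Omega)\times U_R$ with $L_{\eps_j}y_j=u_j$ and $0<\eps_j\to0$.

\begin{corollary}\label{control}
Let $1<q<\infty$ and $q>k(A)$. Every $u\in U_R$ belongs to a viscous pair, every viscous pair solves \eqref{state}, and $E_q$ attains its minimum over the viscous pairs. If $q>N$, the viscous pairs are exactly the pairs $(y_u,u)$ with $u\in U_R$, and $E_q(y_u,u)$ also attains its minimum under the sole constraint $\alpha\le u\le\beta$.
\end{corollary}
\begin{proof}
The first two assertions are Theorem \ref{main}. The set of viscous pairs is closed by a diagonal argument, and hence compact by Theorem \ref{classical} and Rellich's theorem. The cost is lower semicontinuous on it. If $q>N$, bounded sets of $W^{1,q}(\Omega)$ are precompact in $C(\overline\Omega)$, and Theorem \ref{unique} applies.
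\end{proof}

\section{Equations without solutions}
It remains to see that the hypothesis on $f$ in Theorem \ref{main} is needed for existence itself, and not only for our method. Fix $1\le k\le N$, and write $x=(x',x'')$ and $\xi=(\xi',\xi'')$ in $\R^k\times\R^{N-k}$. Put
\begin{equation}\label{example}
W(\xi)=\frac12\big((|\xi'|-1)^+\big)^2+\frac12|\xi''|^2,\quad A=\nabla W,\quad a(\xi)=\min\{|\xi'|,1\}.
\end{equation}
Both $A$ and $a$ are Lipschitz, and \eqref{mon}--\eqref{growth} hold for large $b$. The non-trivial maximal flats are the discs $\{|\xi'|\le1,\ \xi''\hbox{ fixed}\}$, so $k(A)=k$.

\begin{theorem}\label{none}
For the data \eqref{example}, any bounded Lipschitz domain $\Omega$ and any $b>0$, there is a measurable $f$ with $0\le f\le1$ for which \eqref{state} has no solution. If $k\ge2$, one can take $f\in W^{1,k}(\Omega)$.
\end{theorem}

The idea is to let $f$ drop from $1$ to $0$ in many thin tubes. Each tube pins the solution from above, however thin it is, while it can push the solution below zero only nearby. The solution is then forced to vanish on a set of positive measure where $f=1$.

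\begin{proof}
\emph{Step 1: the right-hand side.} Choose disjoint closed balls $D_i=\overline B(p_i,R_i)\subset\R^k$ with dense union and $R_i\le2^{-i}$. To do so, run through a dense sequence, and place a small ball around each point not yet covered. Take the radii so small that
$$
G=\Big\{x\in\Omega:x'\notin\bigcup_iD_i\Big\}
$$
has positive measure. For every $x\in G$ we have $\inf_i|x'-p_i|=0$.

Let $\phi_i:\R^k\to[0,1]$ be a Lipschitz, non-increasing function of $r=|x'-p_i|$, equal to $1$ near $p_i$ and supported in $B(p_i,R_i/2)$. We take its support so small that its mean $\kappa_i$ over this ball satisfies $\kappa_i\le bR_i/2$. If $k\ge2$, we also require $\|\nabla\phi_i\|_{L^k(\R^k)}\le2^{-i}$, which a truncated logarithm achieves. Then
$$
f(x)=1-\sum_i\phi_i(x')
$$
has the stated bounds and regularity. Suppose that $y$ solves \eqref{state}. Since $\cA y+by\le1$, we have $y\le1/b$.

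\emph{Step 2: $y\le0$ a.e. in $G$.} Fix $i$. Choose a smooth function $Z$ of $x'$ such that
$$
0\le Z\le|x'-p_i|,\quad|\nabla Z|\le1,\quad|\nabla Z|=1\hbox{ where }\phi_i<1.
$$
Then $|\nabla Z|^2\ge f$. Put $\tau=(|\nabla_{x'}y|-1)^+$. We have
$$
a(\nabla y)-f=|\nabla_{x'}y|-\tau-f\ge\nabla Z\cdot\nabla(y-Z)-\tau,
$$
and also $A(\nabla y)\cdot\nabla(y-Z)\ge\tau^2$.

Suppose that $m=\operatorname{ess\,sup}(y-Z)>0$. For $0<s<m$, test the equation with
$$
w=(y-Z-m+s)^+\in H^1_0(\Omega).
$$
Note that $0\le w\le s$ and $w\not\equiv0$. We obtain
\begin{align*}
0&\ge\int_{\{w>0\}}\big[\tau^2-\tau w+w\,\nabla Z\cdot\nabla w+b(m-s)w\big]\,dx\\
&\ge\Big(b(m-s)-\frac s4-\frac s2\|\Delta Z\|_{L^\infty(\Omega)}\Big)\int_\Omega w\,dx.
\end{align*}
This is impossible for small $s$. Hence $y\le|x'-p_i|$ a.e. for every $i$, and the claim follows.

\emph{Step 3: a lower barrier.} Regard $\phi_i$ as a function of $r$, and set
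$$
m_i(r)=r^{1-k}\int_0^r(\phi_i(s)-\kappa_i)s^{k-1}\,ds\quad\hbox{for }r\le R_i/2,
$$
and $m_i(r)=0$ for larger $r$. This function is continuous, and $0\le m_i(r)\le r$ because $\phi_i$ is non-increasing. Define
$$
z_i(x)=-\int_{|x'-p_i|}^{R_i}(1+m_i(s))\,ds\quad\hbox{if }x'\in D_i,
$$
and $z_i=0$ otherwise. The field $A(\nabla z_i)$ is radial in $x'$, with radial component $m_i$. Therefore
$$
\cA z_i=-\phi_i+\kappa_i1_{\{r<R_i/2\}}.
$$
On $\{r<R_i/2\}$ we have $bz_i\le-bR_i/2\le-\kappa_i$. The supports are disjoint, so $z=\sum_iz_i$ is Lipschitz and non-positive, $\cA z=\sum_i\cA z_i$ is bounded, and
$$
\cA z+bz\le f-1,\quad z=\cA z=0\hbox{ a.e. in }G.
$$
Since $a\le1$, we also have $\cA y+by\ge f-1$. Testing with $(z-y)^+\in H^1_0(\Omega)$ gives $y\ge z$.

\emph{Step 4: the contradiction.} By Steps 2 and 3, $y=z=0$ a.e. in $G$. Hence $\nabla y=0$ a.e. in $G$, and the equation says that the $L^2$ function $\cA y$ equals $1$ there.

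On the other hand, let $0\le\zeta\in C_c^\infty(\Omega)$ and $\theta_s=(1-(y-z)/s)^+$. By monotonicity,
$$
\int_\Omega(\cA y-\cA z)\,\zeta\theta_s\,dx\le\int_\Omega\theta_s\big(A(\nabla y)-A(\nabla z)\big)\cdot\nabla\zeta\,dx.
$$
As $s\downarrow0$, the function $\theta_s$ decreases to the indicator function of $\{y=z\}$, where $\nabla y=\nabla z$ a.e. The right-hand side thus tends to zero, and $\cA y\le\cA z$ a.e. in $\{y=z\}$. In $G$ this reads $1\le0$.
\end{proof}

The same data also exhibit the non-existence of optimal controls that was anticipated in \cite{P}. Take $k=N$ in \eqref{example}, and the cost \eqref{cost} with $q=2$, $F(y)=y^2$, $\alpha=1/2$ and $\beta=1$. Admit all weak solutions as states. If $d_j$ is the distance to $\partial\Omega\cup j^{-1}\mathbb Z^N$, the functions
$$
y_j=\frac{1-e^{-bd_j}}{2b}
$$
satisfy $A(\nabla y_j)=0$ and $|\nabla y_j|+by_j=1/2$. They are all states for the control $u\equiv1/2$, and their costs tend to zero. A pair of zero cost would have $y=0$, and hence $u=0$, which is not admissible.

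\end{document}
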